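# The Core Cannot Be Maintained Gradually in Multiwinner Temporal Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approval-based committee elections in which ballots change over time and only a few members may be replaced at once. The core of every election is now known to be non-empty. We show that it cannot be followed gradually. Let $\gamma<1/48$, let the committee size $k$ be large, and let the number $n$ of voters exceed a suitable constant multiple of $k$. Then there is a sequence of elections, each differing from the previous one in a single approval, along which every choice of core committees replaces more than $\gamma k$ members in some step. A linear bound persists for the $\alpha$-approximate core for every $\alpha<49/48$, even if ballots have bounded length and objections consist of two candidates. We complement this with two positive results. For fixed $\delta>0$, large $k$ and $n=\Omega_\delta(k\log^2k)$, the $(2+\delta)$-core and $(1+\delta)$-EJR+ can each be maintained online in polynomial time, with one replacement per $\Theta_\delta(n/(k\log^2k))$ ballot changes in the worst case. This rate is optimal up to a factor of $O_\delta(\log^2k)$.

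## 1 Introduction

A large cooperative is governed by a council. Its members record online which candidates they approve, and they may edit their ballots at any time. The cooperative wants the council to be proportional at every moment: no group of members should be able to do better by filling its own share of the seats. It also wants continuity, since new councillors have to learn their work from those who stay. In particular, one edited ballot should never unseat a large part of the council. Can any bylaws guarantee both?

Zech, Boehmer, Elkind and Teh [18] study this aversion to change for Thiele rules and their greedy variants. Given a winning committee and a modified election, they ask for a new winning committee close to the old one. They show that this problem is hard for all of these rules except Approval Voting. In their experiments with greedy rules, changing one percent of the approvals replaces about two of ten members. This leaves open whether the instability comes from the particular rules or from proportionality itself.

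We answer this question for the *core*, which formalizes the cooperative's first requirement. Becker, Greger and Peters [4] recently proved that a core committee always exists and can be found efficiently. We show that nevertheless no method can keep a committee in the core while changing it gradually.

**Our Contributions.** Our main result (Section 3) concerns the $\alpha$-core, in which objecting groups must be $\alpha$ times larger than usual. Fix $1\le\alpha<49/48$. For large $k$ and $n=\Omega(k)$, we construct a sequence of elections, with consecutive elections differing in one approval, such that every sequence of $\alpha$-core committees replaces $\Omega(k)$ members in some step. The sequence is fixed in advance, so tie-breaking, memory, randomization and knowledge of the future do not help. It has $O(k)$ candidates and ballots of bounded length. For the stronger notion of core+, a simpler construction gives a larger constant.

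In Section 4 we show that weaker guarantees can be maintained with the smallest possible turnover. Fix $\delta>0$, and let $k$ be large and $n=\Omega_\delta(k\log^2k)$. We give one online algorithm for the $(2+\delta)$-core and another for $(1+\delta)$-EJR+, an approximate form of a strengthening of extended justified representation (EJR). Each replaces at most one member per step, even if $\Theta_\delta(n/(k\log^2k))$ voters rewrite their ballots in every step. Section 5 shows that this rate is nearly optimal.

Thus, for $1<\alpha<49/48$ and large committees and electorates, we obtain a dichotomy: $\alpha$-EJR+ needs one replacement per step, whereas the $\alpha$-core needs $\Theta(k)$.

**Related Work.** The robustness level of a rule, introduced by Bredereck et al. [6], is the number of replacements that one elementary change can force. Faliszewski, Gawron and Kusek [13] show that it equals $k$ for unit-decreasing Thiele rules, Greedy-CC, Greedy-PAV and Phragmén's rule. Their results concern particular rules, whereas ours covers every rule that selects from the core. Our warm-up in Section 3.2 uses their grid election.

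Closest to our work is the study of reconfiguration by Dong, Frank, Peters and Suksompong [11]; see also [10]. For a fixed election, they show that a committee satisfying justified representation (JR) can be far from all others. They also connect any two JR committees through 2-JR committees, and any two EJR committees through 4-EJR committees. An isolated committee does not give an impossibility in our setting, because a rule may avoid it. Our algorithm for the $(2+\delta)$-core uses their idea of holding two half-size committees at once.

Kehne, Schmidt-Kraepelin and Sornat [14] design randomized EJR+ rules whose output distribution moves by $\tilde O(k^3/n)$ in total variation when one ballot changes. For approximate EJR+ they obtain $\tilde O(k^2/n)$. This yields low *expected* turnover, while our bounds are deterministic and hold at every step. Kraiczy and Elkind [15] show that a local-search variant of Proportional Approval Voting (PAV) retains EJR when a fraction of order $1/k^2$ of the electorate changes. Dong and Peters [12] let the candidates change instead of the ballots. Outside voting, Balkanski et al. [3] prove an approximation barrier for submodular maximization with bounded turnover and full foresight.

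## 2 Preliminaries

All logarithms are to base 2.

**Elections.** An election $E$ consists of a set $C$ of $m$ candidates and non-empty ballots $v_1,\dots,v_n\subseteq C$. A *committee* is a set of $k<m$ candidates. We write $u_i(S)=|v_i\cap S|$, and say that voter $i$ *prefers* $T$ to $S$ if $u_i(T)>u_i(S)$. A *rule* $\mathcal R$ maps $E$ and $k$ to a non-empty family $\mathcal R(E,k)$ of winning committees.

**Proportionality.** Let $\alpha\ge1$. A committee $S$

- is in the *$\alpha$-core* if there is no non-empty $T\subseteq C$ that at least $\alpha|T|n/k$ voters prefer to $S$;
- satisfies *$\alpha$-EJR+* if there are no $c\notin S$ and integer $\ell\ge1$ such that $c$ is approved by at least $\alpha\ell n/k$ voters with $u_i(S)<\ell$;
- satisfies *$\alpha$-JR* if no candidate is approved by at least $\alpha n/k$ voters with $u_i(S)=0$.

For $\alpha=1$ these are the usual notions [1, 9]. Each of the first two implies the third. The *marginal contribution* of $c\notin S$ under PAV is $\sum_{i:\,c\in v_i}1/(u_i(S)+1)$.

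We use core+, a strengthening of the core, only through the following result.

**Theorem 2.1** ([4, Sections 3 and 7]). *For every election and committee size, a core+ committee can be computed in polynomial time. Every core+ committee is in the core, satisfies EJR+, and leaves each unelected candidate with marginal contribution less than $n/k$.*

**Distances.** For committees $S,S'$ let $\mathrm{dist}(S,S')=k-|S\cap S'|$. We write $\mathrm{Dist}(E,E')=1$ if $E'$ arises from $E$ by adding or removing one approval.

**Resilience.** Fix $C$, $n$ and $k$. A rule is *$(\beta,r)$-resilient* if, whenever $E$ and $E'$ differ in at most $\beta$ ballots, every $S\in\mathcal R(E,k)$ is within distance $r$ of some $S'\in\mathcal R(E',k)$. In the language of [18], all these instances of Resilient Committee Elections are yes-instances. The *robustness level* of a rule is the least $r$ for which the same holds whenever $\mathrm{Dist}(E,E')=1$.

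An online algorithm *maintains* a property *at rate $\beta$* if it does the following. It receives elections one at a time, with consecutive elections differing in at most $\beta$ ballots. For each it outputs a committee with the property, and consecutive outputs are at distance at most 1.

Such an algorithm yields a $(\beta,1)$-resilient rule whose winners have the property: the winners of $E$ are the outputs of the algorithm on all admissible sequences ending in $E$.

## 3 An Impossibility for the Core

We prove the following theorem.

**Theorem 3.1.** *Let $1\le\alpha<49/48$ and $0<\gamma<\frac{49}{48\alpha}-1$. There is a constant $\kappa$ such that for all $k\ge\kappa$ and $n\ge\kappa k$ there are elections $E_0,\dots,E_t$ with the following properties.*

1. *They have $n$ voters, at most $\kappa k$ candidates and ballots of size at most $\kappa$, and $\mathrm{Dist}(E_{j-1},E_j)=1$ for all $j$.*
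2. *If $S_0,\dots,S_t$ are committees with $\mathrm{dist}(S_{j-1},S_j)\le\gamma k$ for all $j$, then some $S_j$ is not in the $\alpha$-core of $E_j$. In fact, for some $j$ there are at least $k/\kappa$ disjoint groups of at least $2\alpha n/k$ voters, each of which unanimously prefers some pair of unelected candidates to $S_j$.*

*In particular, for these $k$ and $n$, every rule whose winners always lie in the $\alpha$-core has robustness level greater than $\gamma k$.*

We first isolate the mechanism that forces a large step (Section 3.1). We then illustrate it for core+ (Section 3.2), and finally give the construction for the core (Section 3.3).

### 3.1 Traps

Call a candidate *active* if some voter approves it. Let $\mathcal P$ be a property of committees, and let $a>k/2$ and $b\ge0$. Consider an election $E$ whose candidates are colored red and blue, such that every voter approves candidates of both colors. We call $E$ an *$(a,b)$-trap for $\mathcal P$* if the following condition holds, and also holds with the colors exchanged.

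> In every election obtained from $E$ by deleting some (possibly none) of the approvals of blue candidates, every committee with property $\mathcal P$ has at least $a$ red members or more than $b$ active blue members.

The *sweep* of $E$ is the following sequence of elections. Start from $E$ with all blue approvals deleted, restore them one at a time, and then delete all red approvals one at a time. Ballots remain non-empty throughout.

**Lemma 3.2.** *If $E$ is an $(a,b)$-trap for $\mathcal P$, then every sequence of committees that have property $\mathcal P$ along the sweep of $E$ replaces more than $a+b-k$ members in some step.*

*Proof.* Suppose not. In the first election no blue candidate is active, so the first committee has at least $a$ red members.

A committee with at least $a$ red members has at most $k-a$ blue ones. Its successor therefore has at most $(k-a)+(a+b-k)=b$ blue members. As long as no red approval has been deleted, the successor again has at least $a$ red members. By induction, the committee chosen at $E$ has at least $a$ red members.

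The same argument, run backwards from the last election, shows that this committee has at least $a$ blue members. This contradicts $a>k/2$. ∎

### 3.2 Impossibility for Core+

**Proposition 3.3.** *Let $1\le\alpha<9/8$, $k\ge5$ and $z=\lceil3k/(4\alpha)\rceil$, and let $n$ be a multiple of $z^2$. There is a sequence of elections with $n$ voters and ballots of size at most two, with consecutive elections differing in one approval, such that the following holds. Every sequence of committees that keeps all marginal contributions below $\alpha n/k$ replaces more than $(\frac9{8\alpha}-1)k-1$ members in some step.*

*Proof.* Take $z$ red and $z$ blue candidates. For each red–blue pair, let $n/z^2$ voters approve exactly this pair.

Delete any blue approvals, and consider a committee that omits a red candidate and has $x$ active blue members. The omitted candidate has marginal contribution at least $(z-x/2)n/z^2$. If this is below $\alpha n/k$, then $x>b:=2z-2\alpha z^2/k$.

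Since $k/2<z\le k/\alpha$, the election is a $(z,b)$-trap. Moreover,
$$z+b-k=\frac{9k}{8\alpha}-k-\frac{2\alpha}k\Big(z-\frac{3k}{4\alpha}\Big)^2\ge\Big(\frac9{8\alpha}-1\Big)k-1 .$$
Lemma 3.2 completes the proof. ∎

By Theorem 2.1, rules that satisfy core+ therefore have robustness level greater than $k/8-1$ on these elections.

### 3.3 Beyond Core+

The argument above counts a voter who already has one representative with weight $1/2$. The core gives no such partial credit. To win this voter over, an objection must contain two candidates she approves, while one suffices for an unrepresented voter. An efficient objection must therefore adapt to the current committee.

We give the candidates enough freedom to adapt in this way. At the same time, we restrict this freedom so that the committee cannot use it to keep the supporters of its red and blue members apart.

**The construction.** Let $p\ge2$, $d\ge3$ and $h$ be integers. By a theorem of Marcus, Spielman and Srivastava [16], there is a $d$-regular bipartite multigraph with $h$ vertices on each side whose biadjacency matrix $A$ satisfies
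$$\|Ax\|_2,\ \|A^{\mathsf T}x\|_2\le2\sqrt{d-1}\,\|x\|_2\qquad\text{whenever the entries of }x\text{ sum to }0.\tag{1}$$
We call its vertices *regions*, red on one side and blue on the other. The voters are divided as follows.

- Each region consists of $p$ *districts*, so there are $z=hp$ districts of each color.
- Each district consists of $d$ *wards*, one for each edge at its region. A ward *faces* the region at the other end of its edge. Thus $dp$ wards face each region.
- Each ward consists of $p$ *cells*. The $n$ voters are spread as evenly as possible over the $2zdp$ cells.

A *candidate of region $\rho$* is specified by a *home* district in $\rho$, together with a choice of one cell in each ward that faces $\rho$. It has the color of $\rho$, and it is approved exactly by the voters in its home and in its chosen cells. The election $E$ contains one candidate for every such specification.

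A voter in a ward of district $D$ that faces $\rho$ approves only the candidates with home $D$ and the candidates of $\rho$ that choose her cell. So every ballot has size $2p^{dp}$ and contains both colors, and there are $2zp^{dp}$ candidates.

**Lemma 3.4.** *Delete any blue approvals from $E$, and let $S$ be a committee. For a blue region $\sigma$, let $b_\sigma$ be the number of active candidates of $\sigma$ in $S$, and let $x_\sigma=\min\{b_\sigma/p,2\}$. Suppose that $S$ contains at most $p-2$ candidates of a red region $\rho$. Then there are two candidates outside $S$ such that all voters in at least*
$$p\sum_{\text{edges }\rho\sigma}(4-3x_\sigma)$$
*cells prefer this pair to $S$. These cells lie in $\rho$ or in wards that face $\rho$.*

*Proof.* Choose two districts $D_1,D_2$ of $\rho$ that are not the home of any member of $S$. We specify candidates $c_1,c_2$ with these homes, so that $c_1,c_2\notin S$. Call a cell *won* if all its voters prefer $\{c_1,c_2\}$ to $S$. Fix an edge $e=\rho\sigma$. We count the won cells in the wards that belong to $e$.

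First consider the ward of $D_i$ for $e$. The only members of $S$ approved there are active candidates of $\sigma$, and each of them chooses one cell of the ward. So in at least $p-b_\sigma$ cells nobody approves a member of $S$. These cells are won, since their voters approve $c_i$. The two homes thus contribute at least $2(p-b_\sigma)$ cells.

Next consider a district $D$ of $\sigma$, and let $b_D$ be the number of active members of $S$ with home $D$. The ward of $D$ for $e$ contains two cells that no candidate of $\rho$ in $S$ has chosen. The voters in these cells approve at most $b_D$ members of $S$.

- If $b_D=0$, let $c_1$ choose one of these cells and $c_2$ the other. Both cells are won.
- If $b_D\ge1$, let $c_1$ and $c_2$ both choose the first of these cells. If $b_D=1$, this cell is won.

In all cases at least $2-b_D$ cells are won. The districts of $\sigma$ therefore contribute at least $2p-b_\sigma$ cells.

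Altogether, the edge $e$ contributes at least $\max\{4p-3b_\sigma,0\}\ge p(4-3x_\sigma)$ cells. Different edges involve different wards, so the choices are compatible and the counts add up. ∎

To see where $49/48$ comes from, let $\alpha=1$ and $z=7k/8$. The lemma shows that almost all red regions need almost $p$ seats each until there are about $z/6$ blue members. So a gradual change from red to blue would need about $7z/6=49k/48$ seats.

*Proof of Theorem 3.1.* Let $\zeta=\frac17\big(\frac{49}{48\alpha}-1-\gamma\big)$, so that $0<\zeta<1/300$. Use the construction with
$$p=\lceil1/\zeta\rceil,\qquad d=\lceil4/\zeta^3\rceil,\qquad h=\Big\lceil\frac{7k}{8\alpha p}\Big\rceil .$$
If $\kappa$ is large enough in terms of $\alpha$ and $\gamma$, then
$$\frac{7k}{8\alpha}\le z\le(1+\zeta)\frac{7k}{8\alpha},$$
every cell has at least $(1-\zeta)n/(2zdp)$ voters, and $\zeta h\ge k/\kappa$. Also, the sweep of $E$ then has property 1.

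Let $\mathcal P$ be the property that there do not exist more than $\zeta h$ disjoint groups of at least $2\alpha n/k$ voters, each unanimously preferring some pair of unelected candidates to the committee. We claim that $E$ is an $(a,b)$-trap for $\mathcal P$, where
$$a=(1-3\zeta)z,\qquad b=\big(\tfrac16-4\zeta\big)z .$$
Clearly $b\ge0$, and $a>k/2$ because $z>6k/7$. The construction and (1) treat the two colors alike, so it suffices to check the condition for one of them.

Delete any blue approvals, and let $S$ be a committee with property $\mathcal P$ and at most $b$ active blue members. Define $x_\sigma$ as in Lemma 3.4. For a red region $\rho$, let $y_\rho$ be the average of $x_\sigma$ over the $d$ edges $\rho\sigma$. Call $\rho$ *crowded* if $y_\rho>\frac16-3\zeta$, and *short* if $S$ contains at most $p-2$ of its candidates.

*At most $\zeta h$ red regions are crowded.* The mean $\mu$ of the numbers $x_\sigma$ is at most $b/z=\frac16-4\zeta$. These numbers lie in $[0,2]$, so their variance is at most 1. By (1),
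$$\sum_\rho(y_\rho-\mu)^2\le\frac4d\sum_\sigma(x_\sigma-\mu)^2\le\frac{4h}d\le\zeta^3h .$$
Each crowded region contributes more than $\zeta^2$ to the left-hand side, which gives the bound.

*At most $\zeta h$ red regions are short but not crowded.* For such a region, Lemma 3.4 gives a pair of unelected candidates that wins at least $dp(4-3y_\rho)\ge dp(\frac72+9\zeta)$ cells. The number of voters in these cells is at least
$$\Big(\frac72+9\zeta\Big)(1-\zeta)\frac n{2z}\ \ge\ \frac72(1+\zeta)\frac n{2z}\ \ge\ \frac{2\alpha n}k .$$
The groups obtained from different red regions are disjoint, because each ward faces only one region. So the bound follows from $\mathcal P$.

Hence at least $(1-2\zeta)h$ red regions are not short, and $S$ has at least $(1-2\zeta)h(p-1)\ge(1-3\zeta)z=a$ red members. This proves the claim.

Finally,
$$a+b-k=\Big(\frac76-7\zeta\Big)z-k\ge\Big(\frac{49}{48\alpha}-7\zeta-1\Big)k=\gamma k .$$
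By Lemma 3.2, a sequence of committees with steps of size at most $\gamma k$ violates $\mathcal P$ somewhere along the sweep. This is property 2.

A rule with robustness level at most $\gamma k$ would provide such a sequence consisting of winning committees. So its winners cannot always lie in the $\alpha$-core. ∎

The groups in property 2 can also object jointly, using the union of their pairs. Thus the impossibility remains if only coalitions of at least $2n/\kappa$ voters may object.

## 4 Resilient Rules

We now show that relaxed proportionality can be maintained by single replacements.

**Theorem 4.1.** *For every rational $\delta\in(0,1]$ there is a constant $\kappa$ such that the following holds for all $k\ge\kappa$ and all integers $\beta$ with $1\le\beta\le n/(\kappa k\log^2k)$. Each of the following properties can be maintained at rate $\beta$ by a deterministic algorithm that takes polynomial time per step:*

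1. *membership in the $(2+\delta)$-core;*
2. *$(1+\delta)$-EJR+.*

*In particular, under these assumptions each property is satisfied by a $(\beta,1)$-resilient rule.*

We first reduce the online problem to a static one: connecting two sets of candidates by a bounded number of large moves (Section 4.1). For the $(2+\delta)$-core one move suffices. For EJR+ we need a longer argument (Section 4.2).

### 4.1 From Chains to Single Replacements

Let $U$ be a list of ballots and $q>0$. A set $S\subseteq C$ of any size is *$q$-good for $U$*

- in the sense of the core if, for every $T\subseteq C$, at most $q|T|$ ballots $v$ in $U$ have $|v\cap T|>|v\cap S|$;
- in the sense of EJR+ if, for every $c\notin S$ and integer $\ell\ge1$, at most $q\ell$ ballots $v$ in $U$ have $c\in v$ and $|v\cap S|<\ell$.

A committee that is $q$-good for all $n$ ballots, with $q<\alpha n/k$, satisfies the corresponding axiom with factor $\alpha$. Both notions have the following properties.

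- **(G1)** Goodness is preserved when $S$ grows or $U$ shrinks. Every set is $q$-good for a list of at most $q$ ballots.
- **(G2)** A set that is $q_1$-good for $U_1$ and $q_2$-good for $U_2$ is $(q_1+q_2)$-good for their concatenation.
- **(G3)** A $q$-good set for $U$ of size at most $\lceil|U|/q\rceil$ can be computed in polynomial time.

The first two are immediate. For (G3), apply Theorem 2.1 with committee size $\lceil|U|/q\rceil$, taking $\emptyset$ if this is 0 and $C$ if it is at least $m$.

A *chain* of length $\tau$ is a sequence of sets $S_0,\dots,S_\tau$. Its *links* are the unions $S_{j-1}\cup S_j$. The next proof adapts the logarithmic method for dynamic data structures [5, 17].

**Lemma 4.2.** *Fix either notion of goodness, a rational $\varepsilon\in(0,1)$ and an integer $\tau\ge1$. There is a constant $\kappa$ such that the following holds for $k\ge\kappa$ and $1\le\beta\le n/(\kappa k\log^2k)$.*

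*Suppose that each election $E$ is assigned a set $K(E)$. Suppose also that, whenever $E$ and $E'$ differ in at most $\varepsilon n/\log k$ ballots, there is a chain from $K(E)$ to $K(E')$ of length between 1 and $\tau$ such that*

- *its sets are $q$-good for the ballots of the voters who vote the same in $E$ and $E'$, and*
- *its links have size at most $(1-\varepsilon)k$.*

*Then $(q+\varepsilon n/k)$-goodness can be maintained at rate $\beta$. If the sets $K(E)$ and the chains can be computed in polynomial time, each step takes polynomial time.*

*Proof.* Let $J=\lceil\log(\tau k)\rceil$, $\lambda=J+1$ and $q'=\varepsilon n/(2\lambda k)$. For large $\kappa$ we have
$$\beta\le\frac{\varepsilon^2n}{24\tau k\lambda^2},\qquad\text{hence}\qquad\frac{\beta\lambda}{q'}\le\frac\varepsilon{12\tau},$$
and also $3J\le\varepsilon k/2$.

Group the steps into *rounds* $0,1,2,\dots$ of $\lambda$ steps each. For $0\le s\le J$, the *$s$-block* number $j$ consists of the rounds in $[j2^s,(j+1)2^s)$. The $J$-blocks are called *epochs*.

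We run $\lambda$ tasks, numbered $0,\dots,J$, each of which holds a set of candidates. Every task owns one step of each round, in which it may add one candidate. It may discard candidates at any time.

*Task $J$.* Let $E^j$ be the election just before epoch $j$. During epoch 0 the task holds $K(E^0)$. At most $\beta\lambda2^J\le\varepsilon n/\log k$ ballots change in an epoch. So during epoch $j\ge1$ the task can follow the chain from $K(E^{j-1})$ to $K(E^j)$. For each link, it adds the missing members of the next set and then discards everything outside that set. This takes at most $\tau k\le2^J$ additions.

The task always holds at most $(1-\varepsilon)k$ candidates. Its set is $q$-good for the ballots of all voters who made no change in the current or the previous epoch. For epoch 0, both facts follow from the hypothesis with $E=E'$.

*Task $s<J$.* At the end of $s$-block $j$, use (G3) to compute a set $P_{s,j}$ that is $q'$-good for the list of all new ballots submitted in that block. Then
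$$|P_{s,j}|\le\Big\lceil\frac{2^s\varepsilon}{12\tau}\Big\rceil\le2^s .$$
During $s$-block $j$, the task adds the members of $P_{s,j-1}$ and keeps $P_{s,j-2}$ and $P_{s,j-3}$. Sets with a negative index are empty. Since $2^J\le2\tau k$, these tasks together hold at most
$$3\sum_{s<J}\Big(\frac{2^s\varepsilon}{12\tau}+1\Big)\le\frac{\varepsilon k}2+3J\le\varepsilon k$$
candidates.

*The committee.* The union of all held sets has size at most $k$ and gains at most one candidate per step. We keep a committee that contains this union. When a newly added candidate is not yet a member, it replaces a member outside the union.

*Goodness.* Suppose that the current round is $t$, and let $j_s=\lfloor t/2^s\rfloor$. The two complete sets of task $s<J$ cover the rounds in $[(j_s-3)2^s,(j_s-1)2^s)$. Since $j_s\le2j_{s+1}+1$, we have
$$(j_s-3)2^s\le(j_{s+1}-1)2^{s+1}.$$
So these intervals together cover all rounds from $(j_J-1)2^J$, the start of the previous epoch, up to $t-2$. In rounds $t-1$ and $t$, at most $2\beta\lambda\le2q'$ ballots are submitted. By (G1) and (G2), the committee is good for the current election with parameter $q+2Jq'+2q'=q+\varepsilon n/k$. ∎

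*Proof of Theorem 4.1(1).* Let $q=(2+\delta/2)n/k$, and let $K(E)$ be the $q$-good set given by (G3). For large $k$,
$$|K(E)\cup K(E')|\le\frac{4k}{4+\delta}+2\le\Big(1-\frac\delta6\Big)k .$$
Apply Lemma 4.2 with $\tau=1$ and $\varepsilon=\delta/6$. ∎

### 4.2 Chains for EJR+

There is now no room for two solutions at once, so we need a longer chain. We combine two known ways of obtaining EJR+. Large groups are served by local search on a PAV-like score, as in [2]. Small groups are served greedily in decreasing order of size, as in the Greedy Justified Candidate Rule [9]. The score is chosen so that its local optima are close to global optima, and only a constant number of greedy stages remain.

Set
$$q=\Big(1+\frac\delta2\Big)\frac nk,\qquad M=\frac nq,\qquad L=\Big\lceil\frac{3000}{\delta^2}\Big\rceil,\qquad\eta=\frac\delta{32L},\qquad\varepsilon=\frac\eta2 .$$
Assume that $k$ is large enough that $\eta M\ge2$. For a list $U$ of at most $n$ ballots and $1\le\ell\le L$, define the scaled Thiele scores
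$$\Phi_\ell(S)=\frac1q\sum_{v\in U}\min\Big\{\frac{|v\cap S|}\ell,1\Big\},\qquad F(S)=\frac1q\sum_{v\in U}\sum_{j=1}^{|v\cap S|}\frac1{\max\{j,L\}} .$$
Let $f_\ell=\Phi_\ell$ for $\ell<L$, and let $f_L=F$. Each $f_\ell$ is monotone and submodular. Put
$$\Psi_\ell(S)=f_\ell(S)-|S|,\qquad\mathrm{def}_\ell(S)=|S|-\Phi_\ell(S).$$
The *deficits* $\mathrm{def}_\ell$ satisfy
$$|S|-M\le\mathrm{def}_1(S)\le\dots\le\mathrm{def}_L(S).\tag{2}$$

With respect to $f_\ell$, the *gain* of $c\notin S$ is $f_\ell(S\cup\{c\})-f_\ell(S)$, and the *loss* of $c\in S$ is $f_\ell(S)-f_\ell(S\setminus\{c\})$. Counting ballot by ballot shows that
$$\text{the losses of the members of }S\text{ sum to at most }\Phi_\ell(S)\le M.\tag{3}$$

A set is *$\ell$-saturated* if all its gains under $f_\ell$ are at most 1. Supersets of an $\ell$-saturated set are $\ell$-saturated. To *$\ell$-saturate* a set is to add candidates of gain greater than 1, one at a time, until none is left. This does not decrease $\Psi_\ell$.

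For every integer $\ell\ge1$, a ballot $v\ni c$ with $|v\cap S|<\ell$ contributes at least $1/(q\ell)$ to the gain of $c\notin S$ under $f_{\min\{\ell,L\}}$. Hence a set that is $\ell$-saturated for all $\ell\le L$ is $q$-good for $U$ in the sense of EJR+.

Finally, a set $Z\supseteq P$ is *$(\ell,P)$-settled* if it is $\ell$-saturated and every member of $Z\setminus P$ has loss at least $1-\eta$ under $f_\ell$. By (3), this implies $|Z\setminus P|\le2M$.

**Lemma 4.3.**

1. *If $Z$ is $(\ell,P)$-settled, then $\Psi_\ell(Z)\ge\Psi_\ell(P)-2\eta M$.*
2. *If $Z$ is $(L,P)$-settled and $Y\supseteq P$, then $\Psi_L(Z)\ge\Psi_L(Y)-4M/L$.*
3. *If $\Psi_L(S)\ge\max\Psi_L-11M/L$, then $\mathrm{def}_L(S)\le\delta M/8$.*

*Proof.* (1) Add the at most $2M$ members of $Z\setminus P$ to $P$ one at a time. By submodularity, each has gain at least $1-\eta$.

(2) Give ballot $v$ the weight $w_v=1/(q\max\{|v\cap Z|+1,L\})$, and let $w(c)=\sum_{v\ni c}w_v$. The contribution of $v$ to $F$ is concave in the number of approved members. Therefore
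$$F(Y)-F(Z)\le\sum_{v\in U}w_v\big(|v\cap Y|-|v\cap Z|\big)=\sum_{c\in Y\setminus Z}w(c)-\sum_{c\in Z\setminus Y}w(c).$$
For $c\notin Z$, the number $w(c)$ is the gain of $c$, so $w(c)\le1$. For $c\in Z\setminus Y\subseteq Z\setminus P$, it is at least $\frac L{L+1}$ times the loss of $c$, so $w(c)\ge1-\eta-1/L$. Hence $\Psi_L(Y)-\Psi_L(Z)\le2M(\eta+1/L)\le4M/L$.

(3) Suppose that $\mathrm{def}_L(S)=xM$ with $x>0$. Repeatedly delete a member of least loss. As long as at most $xM/2$ members have been deleted, at least $\Phi_L(S)+xM/2$ remain. By (3), the least loss is then at most
$$\frac{\Phi_L(S)}{\Phi_L(S)+xM/2}\le\frac2{2+x}.$$
So each of the first $\lfloor xM/2\rfloor+1$ deletions raises $\Psi_L$ by at least $x/(2+x)$. It follows that
$$\frac{x^2}{4+2x}\le\frac{11}L<\frac{\delta^2}{272}.$$
The left-hand side is increasing in $x$ and is at least $\delta^2/272$ at $x=\delta/8$. Thus $x<\delta/8$. ∎

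The next lemma steers local search towards a target by fixing the target's members one at a time.

**Lemma 4.4.** *Let $a$ be a number with $\max\Psi_\ell\le a+2M$. Let $X$ and $Y$ be $\ell$-saturated sets with $\Psi_\ell(X),\Psi_\ell(Y)\ge a$. Let $P_0\subset\dots\subset P_s=Y$ grow by one candidate at a time, where $P_0\subseteq X$ and $s\le2M$. Suppose that, for every $i$, every $(\ell,P_i)$-settled set has $\Psi_\ell\ge a$.*

*Then there is a chain of length at most $5/\eta^2$ from $X$ to $Y$, consisting of $\ell$-saturated supersets of $P_0$, whose sets and links all have $\Psi_\ell\ge a-2\eta M$.*

*Proof.* Start with $Z=X$. For $i=0,\dots,s$, first insert $P_i$ into $Z$. Then, while some member of $Z\setminus P_i$ has loss less than $1-\eta$, make a *move*: delete this member and $\ell$-saturate the result.

Each move raises $\Psi_\ell$ by more than $\eta$. So phase $i$ ends, and it ends with an $(\ell,P_i)$-settled set, for which $\Psi_\ell\ge a$. Each of the $s$ insertions after the first phase lowers $\Psi_\ell$ by at most 1. Therefore $\Psi_\ell(Z)\ge a-1$ throughout, and there are at most $(2M+s)/\eta\le4M/\eta$ moves in total.

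Record $Z$ at the start, after every $\lceil\eta M\rceil$ moves, and at the end, and then append $Y$. This chain has length at most $4/\eta^2+2\le5/\eta^2$. At most $\lceil\eta M\rceil$ candidates are deleted between consecutive records $Z'$ and $Z''$. Since $f_\ell$ is monotone,
$$\Psi_\ell(Z'\cup Z'')\ge\Psi_\ell(Z'')-\lceil\eta M\rceil\ge a-2\eta M .$$
The last record contains $Y$, so the last link equals that record. ∎

*Proof of Theorem 4.1(2).* We verify the hypothesis of Lemma 4.2.

*The sets $K(E)$.* Compute all scores from the ballots of $E$. Start by $L$-saturating the empty set, and make moves as in the last proof until an $(L,\emptyset)$-settled set $K_L$ is reached. For $\ell=L-1,\dots,1$, obtain $K_\ell$ by $\ell$-saturating $K_{\ell+1}$. Let $K(E)=K_1$. Since $\Psi_L\le M(1+\ln m)$, this takes polynomial time.

By (3), $\mathrm{def}_L(K_L)\le\eta|K_L|\le2\eta M$. For $\ell<L$ we have $\Psi_\ell=-\mathrm{def}_\ell$, so (2) gives
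$$\mathrm{def}_\ell(K_\ell)\le\mathrm{def}_\ell(K_{\ell+1})\le\mathrm{def}_{\ell+1}(K_{\ell+1})\le2\eta M .$$
By Lemma 4.3(2), we also have $\Psi_L(K_L)\ge\max\Psi_L-4M/L$.

*Passing to the common ballots.* Let $E'$ differ from $E$ in at most $\varepsilon n/\log k$ ballots, and let $K'_L,\dots,K'_1$ be its sets. From now on, compute all scores from the list $U$ of common ballots.

Dropping ballots preserves saturation and does not increase $\max\Psi_L$. Here it raises each deficit by at most $\varepsilon M$. Since $|K_L|\le2k$, it lowers $F(K_L)$ by at most $\varepsilon M(1+\ln2k)/\log k\le\eta M\le M/L$. Hence
$$\mathrm{def}_\ell(K_\ell)\le3\eta M\le\frac{\delta M}8\quad\text{for all }\ell,\qquad\Psi_L(K_L)\ge\max\Psi_L-\frac{5M}L .\tag{4}$$
The same bounds hold for the sets $K'_\ell$.

*The chains.* Let $D_\ell=\delta M/8+4(L-\ell)\eta M$, so that $D_\ell\le\delta M/4$. We show by downward induction on $\ell$ that there is a chain from $K_\ell$ to $K'_\ell$ such that

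- its length is at most $(10/\eta^2)^{L-\ell+1}$,
- its sets are $\ell'$-saturated for all $\ell\le\ell'\le L$, and
- its sets and links have $\mathrm{def}_\ell\le D_\ell$.

For $\ell=L$, apply Lemma 4.4 with $X=K_L$, $Y=K'_L$, $P_0=\emptyset$, any order of $Y$, and $a=\max\Psi_L-9M/L$. Its hypotheses follow from $|K'_L|\le2M$, from (4) and from Lemma 4.3(2). The sets and links of the resulting chain have $\Psi_L\ge\max\Psi_L-11M/L$. By Lemma 4.3(3), they have $\mathrm{def}_L\le D_L$.

Now let $\ell<L$. Let $B_0,\dots,B_t$, with $t\ge1$, be the chain for $\ell+1$, and write $D=D_{\ell+1}$. Put $X_0=K_\ell$ and $X_{t+1}=K'_\ell$. For $1\le j\le t$, obtain $X_j$ by $\ell$-saturating $B_{j-1}\cup B_j$. By (2) and (4), all the sets $B_j$ and $X_j$ have $\Psi_\ell\ge-D$. Moreover, $B_j\subseteq X_j\cap X_{j+1}$ for $0\le j\le t$.

Fix $j\in\{0,\dots,t\}$. Build $B_j=P_0\subset\dots\subset P_s=X_{j+1}$ by always adding a remaining member of $X_{j+1}$ of largest gain. By submodularity these gains do not increase, so $\Psi_\ell(P_i)$ is concave in $i$. It is at least $-D$ at both ends, and hence for every $i$.

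By Lemma 4.3(1), every $(\ell,P_i)$-settled set therefore has $\Psi_\ell\ge a:=-D-2\eta M$. Also $\max\Psi_\ell\le M\le a+2M$, and $s\le M+D\le2M$ by (2). So Lemma 4.4 gives a chain from $X_j$ to $X_{j+1}$ whose sets and links have $\mathrm{def}_\ell\le D+4\eta M=D_\ell$. Its sets are $\ell$-saturated. They contain $B_j$, so they are also $\ell'$-saturated for all $\ell'>\ell$.

Concatenating these $t+1$ chains gives a chain of length at most $5(t+1)/\eta^2\le10t/\eta^2$. This completes the induction.

*Applying Lemma 4.2.* The chain for $\ell=1$ consists of $q$-good sets for $U$. By (2), its links have size at most
$$\Big(1+\frac\delta4\Big)M\le\Big(1-\frac\delta6\Big)k\le(1-\varepsilon)k .$$
Its length is at most the constant $\tau=\lceil(10/\eta^2)^L\rceil$, and the construction above computes it in polynomial time. Since $q+\varepsilon n/k<(1+\delta)n/k$, Lemma 4.2 completes the proof. ∎

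## 5 A Limit on the Rate

The rate in Theorem 4.1 is nearly optimal. This holds already for JR and for the two-stage model of [18], however the first committee is chosen.

**Proposition 5.1.** *Let $\alpha\ge1$, $1\le t\le n$ and $\Delta=\frac{\alpha n}k-\frac n{k+1}$. There is an election $E$ with $2k(k+1)$ candidates such that, for every committee $S$, one can change at most $t$ ballots so that every $\alpha$-JR committee $S'$ of the new election satisfies*
$$\mathrm{dist}(S,S')\ge\Big\lfloor\frac t{\Delta+t/(k+1)+2}\Big\rfloor .$$

*Proof.* Split the voters as evenly as possible into $k+1$ parties. Each party approves $2k$ candidates of its own.

Given $S$, set aside $t$ voters so that every party keeps at least $\lfloor\frac{n-t}{k+1}\rfloor$ voters. Let $w=\lceil\frac{\alpha n}k\rceil-\lfloor\frac{n-t}{k+1}\rfloor$. Then
$$\frac t{k+1}<w<\Delta+\frac t{k+1}+2 .$$
From the voters set aside, form $r=\lfloor t/w\rfloor\le k$ disjoint groups $G_1,\dots,G_r$ of size $w$. In each party $i$, choose distinct candidates $c_{i,1},\dots,c_{i,r}$ outside $S$. Change the ballots in $G_j$ to $\{c_{1,j},\dots,c_{k+1,j}\}$.

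Any committee $S'$ contains no candidate of some party $i$. The remaining voters of this party, together with $G_j$, form a group of at least $\alpha n/k$ voters who approve $c_{i,j}$. If $S'$ satisfies $\alpha$-JR, it must therefore contain a candidate approved by $G_j$. These candidates lie outside $S$ and are distinct for distinct $j$. So $\mathrm{dist}(S,S')\ge r$. ∎

Consequently, for $k\ge3$, $m\ge2k(k+1)$ and $\beta\le n$, a $(\beta,1)$-resilient rule that satisfies $\alpha$-JR has $\beta<4\Delta+8$. For fixed $\delta$, the rate in Theorem 4.1 is thus optimal up to a factor of $O(\log^2k)$.

Exact proportionality is more expensive. For $\alpha=1$ and $n\ge k^2$, changing a fraction $\varepsilon=t/n$ of the ballots can force $\lfloor\varepsilon k^2/(3+\varepsilon k)\rfloor$ replacements.

## 6 Conclusion

We have shown that, for large committees, aversion to change is incompatible with the core and with its approximations below $49/48$. In the same range of factors above 1, approximate EJR+ can be maintained by single replacements at a nearly optimal rate, provided that $k$ is large and $n=\Omega_\delta(k\log^2k)$.

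Several questions remain open. The approximation factor at which the core becomes maintainable lies between $49/48$ and $2$, and we do not know its value. Our results do not decide whether exact EJR can be maintained with $o(k)$ replacements per step. Finally, the constant in Theorem 4.1(2) is $\exp(O(\delta^{-2}\log(2/\delta)))$, so an algorithm suited to committees of moderate size would require further ideas.
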